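\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\leak}{\mathsf{leak}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\side}{\mathsf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PAR}{\textsc{Par}}

\title{On Functions that Can Be Computed Almost Privately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kushilevitz and Beaver determined which two-party functions can be computed with perfect privacy. Their criterion also governs statistical privacy when the input sets are small, but not when they are exponentially large. We determine what replaces it, for deterministic functions with a common output, computed over a public channel by honest-but-curious parties of unbounded power.

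Fix the number of parties and give each a $k$-bit input. Suppose that a randomized protocol, of any length, computes $f$ with error at most $\eps$ and leaks at most $\eps$ in total variation to an eavesdropper. We prove that a suitable random \emph{perfectly} private function then agrees with $f$ at each input with probability $1-O((\eps\sqrt k)^{2/3})$. For two parties, the same holds for privacy against each other. Hence negligible error and leakage are attainable exactly when $f$ is negligibly far from a mixture of perfectly private functions. The threshold $1/\sqrt k$ is sharp up to a factor $O(\sqrt{\log k})$. The main tool is a correlated sampling theorem for interactive protocols whose loss does not depend on their length.

For the tiling functions of Comi, DasGupta, Schapira and Srinivasan, with tiles that are products of intervals, the criterion becomes combinatorial: the smallest forbidden subarray must have superpolynomial side. When it does, a deterministic dissection protocol has average-case privacy approximation ratio negligibly above $1$ on uniform inputs.
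\end{abstract}

\section{Introduction}

Alice and Bob each know $k$ secret bits and wish to evaluate a function $f$ of their two secrets by talking in public. Ideally, the conversation should say nothing about the secrets that the value of $f$ does not already say. Kushilevitz~\cite{K92} and Beaver~\cite{B89} showed that there is essentially one way to achieve this. The parties cut the matrix of $f$ into smaller and smaller submatrices, and no cut may separate two inputs that are supposed to look alike. In particular, random choices are of no use.

If a little leakage is tolerated, other strategies become available. Alice may announce a noisy hint about her input, Bob may answer with a noisy hint about his, and they may go on for exponentially many rounds without ever ruling out a single input. This leads to the question of the present paper:

\begin{quotation}
\noindent
\emph{Which functions can be computed almost privately? Is every such function just a perfectly private function in slight disguise?}
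\end{quotation}

\noindent
We show that the answer to the second question is yes when the leakage is well below $1/\sqrt k$, and can be no when the leakage is slightly above it.

Our starting point is the work of Comi, DasGupta, Schapira and Srinivasan~\cite{CDSS}. They view a deterministic protocol as a binary space partition, and they bound its \emph{privacy approximation ratio} (\PAR), a measure due to Feigenbaum, Jaggard and Schapira~\cite{FJS10}, by counting the fragments into which it breaks the tiles of $f$. Our results say that for small leakage this geometric picture is complete. Any use of noise can be replaced by a random space partition that seldom separates two given points of a tile.

\subsection{Motivations from Auctions and Secure Computation}

Bids and other private data are strings of many bits, so the matrix of $f$ is exponentially large. Arguments that lose a factor polynomial in the size of the matrix then apply only to exponentially small leakage. They do not cover the usual cryptographic requirement that leakage be negligible, that is, $k^{-\omega(1)}$. Arguments that lose a factor polynomial in the length of the protocol have the same defect, because private protocols for natural functions such as second-price auctions can need exponential length~\cite{K92,FJS10,ACC14}. A general answer has to avoid both losses.

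\section{Summary of Our Contributions}

There are $d\ge2$ parties, each with at most $2^k$ possible inputs. We write $\leak(f)$ for the best bound on both error and leakage that a randomized protocol for $f$ can achieve. We write $\dist(f)$ for the least $\delta$ such that some random perfectly private function differs from $f$ at each input with probability at most $\delta$. Privacy is against an eavesdropper or, when $d=2$, against the other party. Section~\ref{sec:model} gives the definitions.

\medskip\noindent
{\bf Correlated sampling for interactive protocols.}
Every randomized protocol can be simulated exactly by a random \emph{deterministic} protocol in such a way that, for all inputs $u,v$, the chance of separating $u$ from $v$ is at most $O(d^3\sqrt k)$ times the Hellinger distance between their original transcripts (Theorem~\ref{thm:sim}). The bound does not depend on the number of rounds or on the communication.

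\medskip\noindent
{\bf The almost private functions.}
For every function $f$,
\[
\tfrac12\,\leak(f)\;\le\;\dist(f)\;\le\;O\Big(\big(d^3\sqrt k\,\leak(f)\big)^{2/3}\Big)
\]
(Theorem~\ref{thm:char}). For fixed $d$, one quantity is therefore negligible exactly when the other is. For two parties, this extends the Kushilevitz--Beaver theorem to statistical privacy on exponentially large input sets.

\medskip\noindent
{\bf Sharpness of the threshold.}
There is a two-party function with $\leak(f)=O(\sqrt{\log k/k})$ that differs from every perfectly private function on a constant fraction of its inputs (Theorem~\ref{thm:lower}). So noise does enlarge what can be computed with vanishing leakage, and the factor $\sqrt k$ in the two results above cannot be replaced by $o(\sqrt{k/\log k})$.

\medskip\noindent
{\bf Tilings by boxes.}
Suppose that each preimage of $f$ is a product of intervals, as in~\cite{CDSS}. Let $\side_f$ be the side of the smallest subarray that obstructs perfect privacy against an eavesdropper. For fixed $d$, we show that $\dist(f)$ lies between $\Omega(1/\side_f)$ and $O(k^2/\side_f)$. Once $\side_f$ exceeds a constant times $k^2$, a dissection protocol has average-case \PAR\ $1+O(k^2/\side_f)$ on uniform inputs (Theorem~\ref{thm:box}).

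\medskip
All of these results concern feasibility with small leakage. We do not optimize communication, and we do not characterize the functions whose \PAR\ is a large constant.

\section{Summary of Prior Related Works}

\subsection{Perfect and Approximate Privacy}

The perfectly private two-party functions are the \emph{decomposable} ones, or equivalently those with no \emph{forbidden submatrix}~\cite{K92,B89}. Chor and Kushilevitz~\cite{CK91} treated Boolean functions, for which a small constant amount of leakage changes nothing. The closest earlier results for general functions are due to Maji, Prabhakaran and Rosulek~\cite{MPR09} and to K\"unzler, M\"uller-Quade and Raub~\cite{KMR09}. They showed that decomposability also characterizes statistical privacy for small input sets. For $k$-bit inputs, this corresponds to leakage $2^{-\Omega(k)}$. That statement does not extend verbatim to large input sets. We believe that this was already observed in~\cite{MPR09}; Remark~\ref{rem:example} gives an example. We know of no earlier characterization for large input sets.

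Measures of partial privacy were introduced in~\cite{BCKO93,FJS10}. Klauck~\cite{Kl01} showed that slight leakage can shorten protocols exponentially. Ada et al.~\cite{ACC14} proved trade-offs between \PAR\ and length, and raised the question of what randomization contributes once privacy is approximate. Comi et al.~\cite{CDSS} proved that two-party tilings by boxes have average-case \PAR\ at most $4$ on uniform inputs, and that dissection protocols have no such guarantee for three parties.

\subsection{Sampling with Public Coins}

For a single message, Theorem~\ref{thm:sim} follows from ordinary correlated sampling~\cite{Br97,KT02,Ho09}. Applying that tool to each message in turn gives a loss that grows with the number of rounds. The removal of private coins has also been studied for the total information cost of a protocol~\cite{BBK16,BG14}. That quantity includes the information in the output, which for us may be as large as the inputs.

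We borrow the architecture of our simulation from the compression scheme of Barak, Braverman, Chen and Rao~\cite{BBCR13}: make every bit weak, sample a stretch of the transcript publicly, and let each party accept or reject it. Their stretches end when a private quantity crosses a threshold. The crossing time can distinguish two inputs however similar their transcripts are. The new ingredient here is a randomized stopping rule that keeps likelihood ratios bounded and is stable under changes of the input.

The noise distribution in Theorem~\ref{thm:lower} is the one from Raz's counterexample to strong parallel repetition~\cite{Raz11}. The proof of Theorem~\ref{thm:box} combines the fragment count of~\cite{CDSS} with region growing in the style of~\cite{LR99}.

\section{The Model and Basic Definitions}\label{sec:model}

\subsection{Protocols, Leakage and Distance}

Party $i$ has an input in a set $X_i$ with $|X_i|\le2^k$, where $k\ge1$. Put $U=X_1\times\dots\times X_d$. A \emph{protocol} is a finite binary tree whose leaves carry outputs. Each internal node $w$ is owned by a party $i$. On input $u\in U$, that party broadcasts the bit $1$ with a probability $p_u(w)$ that depends only on $w$ and $u_i$, and the bit selects the next node. Public coins are included, since a party can broadcast random bits.

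We write $P_u(w)$ for the probability of reaching $w$, and $P_u$ for the distribution of the leaf. A protocol is \emph{deterministic} if every $p_u(w)$ is $0$ or $1$. In that case the inputs that reach a node form a product set, and the protocol \emph{separates} $u$ and $v$ if they reach different leaves.

The total variation and Hellinger distances are given by $\TV(P,P')=\frac12\sum|P-P'|$ and $\Hel(P,P')^2=\sum(\sqrt P-\sqrt{P'})^2$. Both are metrics, and neither increases under a randomized map. Also $\TV\le\Hel\le\sqrt{2\TV}$, and $\Hel^2$ is subadditive over product distributions. The symbol $\lesssim$ hides an absolute constant.

\begin{Definition}[linked inputs]
Let $f$ be a function on $U$. In the \emph{eavesdropper setting}, $u$ and $v$ are \emph{linked} if $f(u)=f(v)$. In the \emph{mutual setting}, which is defined for $d=2$, they are linked if $f(u)=f(v)$ and they lie in a common row or column.
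\end{Definition}

The next two definitions apply in either setting.

\begin{Definition}[leakage]
A protocol is \emph{$\eps$-private for $f$} if it outputs $f(u)$ with probability at least $1-\eps$ on every input $u$, and $\TV(P_u,P_v)\le\eps$ for all linked $u,v$. The infimum of the attainable $\eps$ is $\leak(f)$. A family $(f^{(k)})_k$ of functions is \emph{statistically private} if $\leak(f^{(k)})=k^{-\omega(1)}$.
\end{Definition}

In the mutual setting this is the standard notion of statistical security against an unbounded honest-but-curious party.

\begin{Definition}[perfect privacy and distance]
A function $g$ is \emph{perfectly private} if it is computed by a deterministic protocol that separates no two inputs linked for $g$. We put
\[
\dist(f)=\min_{\mathcal G}\ \max_{u\in U}\ \Pr_{g\sim\mathcal G}[g(u)\ne f(u)],
\]
where $\mathcal G$ ranges over distributions on perfectly private functions on $U$.
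\end{Definition}

The functions $g$ may take values outside the range of $f$; we call such values \emph{fresh}. Up to renaming fresh values there are finitely many $g$, so the minimum exists. In the mutual setting, the perfectly private functions are the decomposable ones~\cite{K92,B89}.

\subsection{Tilings and Dissection Protocols}

A function is a \emph{tiling function} if each of its preimages, called a \emph{tile}, is a product set. It is a \emph{box tiling} if the sets $X_i$ are ordered and each tile is a product of intervals. Comi et al.\ allow non-adjacent tiles to share a value but measure privacy tile by tile, so we give every tile its own value. A \emph{dissection protocol} is a deterministic protocol in which each message splits the speaker's current interval into two intervals. Parties may skip their turns.

For a deterministic protocol computing $f$, let $R^P(u)$ be the set of inputs that reach the same leaf as $u$, and let $R^I(u)=f^{-1}(f(u))$. The \emph{privacy ratio} at $u$ is $|R^I(u)|/|R^P(u)|$. Its mean over uniform inputs is the \emph{average-case} \PAR\ $\alpha$. If each tile $T$ is split among $t_T$ leaves, then, as observed in~\cite{CDSS},
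\begin{equation}\label{eq:par}
\alpha=\sum_T t_T\,|T|/|U| .
\end{equation}

\section{Correlated Sampling for Interactive Protocols}\label{sec:sim}

From now on, $K=d^3\sqrt k$.

\begin{Theorem}\label{thm:sim}
For every protocol $\Pi$ there is a finitely supported distribution over deterministic protocols $D$, whose outputs are leaves of $\Pi$, with the following properties.

\noindent{\bf (a)} For every input $u$, the output of $D$ on $u$ has distribution $P_u$.

\noindent{\bf (b)} For all inputs $u$ and $v$,
\[
\Pr[D\text{ separates }u\text{ and }v]\;\lesssim\;
\min\Big\{K\,\Hel(P_u,P_v),\ \big(K\,\TV(P_u,P_v)\big)^{2/3}\Big\}.
\]
\end{Theorem}

Call a protocol \emph{$\beta$-slow} if every $p_u(w)$ lies in $[\frac12-\beta,\frac12+\beta]$. Until Section~\ref{sec:limit} we assume that $\Pi$ is $\beta$-slow with $\beta\le1/(400d)$, and that its root is not a leaf.

\subsection{The Simulation}

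Let $Q(w)$ be the average of $P_u(w)$ over $u\in U$, and let $q(w)$ be the probability under $Q$ of sending $1$ at $w$. This is a weighted average of the numbers $p_u(w)$, so it also lies in $[\frac12-\beta,\frac12+\beta]$. Since $P_u\le|U|\,Q$, the Kullback--Leibler divergence of $P_u$ from $Q$ is at most $\ln|U|$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:info}
\sum_{w\text{ internal}}P_u(w)\big(p_u(w)-q(w)\big)^2\le dk .
\end{equation}

A \emph{table} is any map $p$ from the internal nodes to $[\frac12-\beta,\frac12+\beta]$. We describe the simulation for an arbitrary table; on input $u$ the parties use $p=p_u$. Put $a=1/(2d)$.

\medskip\noindent
{\bf A trial from a node $w_0$.}
Each party $i$ keeps a private number $m_i$, initially $1$. We write $y_i=(m_i-1)/a$. Start at $w=w_0$. While $w$ is internal, its owner $i$ computes
\[
s=p(w)-q(w),\qquad \sigma=\frac{m_is}{a},\qquad G=1-y_i^2,\qquad
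r=\min\Big\{1,\frac{50|\sigma|}{G}\Big\},\qquad h=r^2,
\]
and the following steps take place.
\begin{enumerate}
\item A public number is drawn uniformly from $[0,1)$. Party $i$ announces whether it is less than $h$. If it is, the trial \emph{halts} at $w$.
\item Otherwise a public bit $b$ with mean $q=q(w)$ is drawn. Put $\xi=(b-q)/(q(1-q))$. Party $i$ multiplies $m_i$ by $1+s\xi$, and $w$ moves to its child $b$.
\end{enumerate}
Once the trial has halted or reached a leaf, each party $i$ announces whether a new public uniform number is less than $m_i/(1+a)$. The trial is \emph{accepted} if all parties say yes.

\medskip\noindent
{\bf A run.}
The current node is initially the root. The parties perform trials from the current node, with independent coins for each trial. After an accepted trial, its last node becomes the current node. After a rejected trial, the current node is unchanged. The run ends when the current node is a leaf, and outputs that leaf.

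\medskip
On input $u$, each announcement is determined by the public coins, the earlier announcements and the speaker's own input. A trial \emph{visits} every node on its path, including the first and the last. We record three facts about step 2:
\begin{itemize}
\item $\E\,\xi=0$, $|\xi|\le2.1$, and hence $\xi^2\le5$;
\item $1+s\xi$ is the ratio of the probabilities of $b$ under $p(w)$ and under $q(w)$;
\item $y_i$ increases by $\sigma\xi$.
\end{itemize}

\subsection{Analysis of One Trial}

The halting probability grows as $y_i$ approaches $\pm1$. The first lemma shows that it grows fast enough for trials to halt, typically, well away from these barriers. We write $\sum^{(i)}$ for a sum over the visited nodes owned by party $i$.

\begin{Lemma}\label{lem:barrier}
For every table, every starting node and every $i$, we have $|y_i|<1$ throughout the trial, and $\E\sum^{(i)}h/G^2\le2$.
\end{Lemma}

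\begin{proof}
Consider a node owned by $i$ at which $G>0$. Step 2 can occur only if $r<1$, and then $|\sigma|=rG/50$. It replaces $G$ by $G(1-t)$, where $t=(2y_i\sigma\xi+\sigma^2\xi^2)/G$. We have
\[
|t|\le5|\sigma|/G=r/10,\qquad \E\,t\le5\sigma^2/G\le h/500 .
\]
In particular $G$ stays positive, which proves the first claim. For $|t|\le1/10$ we have $(1-t)^{-2}\le1+2t+4t^2$. Therefore $\E(1-t)^{-2}\le1+h/2$.

Let $\Phi$ equal $(1-y_i^2)^{-2}$ until the trial halts, and $0$ afterwards. At a node owned by $i$, the expected next value of $\Phi$ is at most $(1-h)(1+h/2)\Phi\le\Phi-h/(2G^2)$. This holds also when $h=1$. At other nodes $\Phi$ does not increase. Since $\Phi$ starts at $1$ and is nonnegative, its expected decreases sum to at most $1$.
\end{proof}

It follows that $1-a<m_i<1+a$, and so $1\le m_i/a\le3d$. We will also need
\begin{equation}\label{eq:sh}
s^2\le h/2500 .
\end{equation}
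If $r<1$, this follows from $|s|\le|\sigma|\le r/50$. If $r=1$, it follows from $|s|\le2\beta$.

\begin{Lemma}[stability]\label{lem:stable}
Perform trials on two tables $p$ and $p'$, from the same node and with the same coins. Let $\Delta$ be the expected sum of $(p(w)-p'(w))^2$ over the internal nodes visited by the trial on $p$. Then the announcements in the two trials differ with probability $\lesssim d^{3/2}\sqrt\Delta$.
\end{Lemma}

\begin{proof}
Primes denote quantities in the trial on $p'$. Follow both trials along their common path until one of them halts or a leaf is reached. In this proof, $\sum^{(i)}$ refers to the nodes visited by this joint process. At such a node the joint process stops with probability $h^*=\max\{h,h'\}$, and the two announcements differ with probability $|h-h'|$.

Fix $i$. For a quantity $F$ defined at the visited nodes, put $\|F\|=(\E\sum^{(i)}F^2)^{1/2}$. Let $\Delta_i=\|p-p'\|^2$, so that $\sum_i\Delta_i\le\Delta$. The joint process is an initial part of each trial, so Lemma~\ref{lem:barrier} gives
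\begin{equation}\label{eq:rG}
\|r/G\|\le\sqrt2,\qquad\|r'/G'\|\le\sqrt2 .
\end{equation}

\emph{The two states stay close.} Let $e=y_i-y_i'$, and let $\bar e$ be its value when the joint process ends. The process $e$ is a martingale that starts at $0$ and has increments $(\sigma-\sigma')\xi$. Hence
\begin{equation}\label{eq:e}
\|\sqrt{h^*}\,e\|^2\;\le\;\E\,\bar e^2\;\le\;5\|\sigma-\sigma'\|^2 .
\end{equation}
The first inequality holds because its left side is the contribution to $\E\,\bar e^2$ of the outcomes that stop at a node owned by $i$. Next,
\[
\sigma-\sigma'=\frac{m_i}{a}(p-p')+e\,s' .
\]
By \eqref{eq:sh} and \eqref{eq:e},
\[
\|\sigma-\sigma'\|\le3d\sqrt{\Delta_i}+\tfrac1{50}\|\sqrt{h^*}\,e\|
\le3d\sqrt{\Delta_i}+\tfrac{\sqrt5}{50}\|\sigma-\sigma'\| .
\]
All these norms are finite because the tree is finite. Thus $\|\sigma-\sigma'\|\le4d\sqrt{\Delta_i}$.

\emph{The halting decisions seldom differ.} Suppose that $r>r'$ at a node owned by $i$. Then $r'=50|\sigma'|/G'$ and $r\le50|\sigma|/G$. Using $|G-G'|\le2|e|$, we get
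\[
r-r'\le\frac{50|\sigma-\sigma'|}{G}+r'\,\frac{G'-G}{G}
\le\frac{50|\sigma-\sigma'|+2\sqrt{h^*}\,|e|}{G}.
\]
Also $h-h'\le2r(r-r')$. The case $r'>r$ is symmetric, so in all cases
\[
|h-h'|\le2\Big(\frac rG+\frac{r'}{G'}\Big)\Big(50|\sigma-\sigma'|+2\sqrt{h^*}\,|e|\Big).
\]
The Cauchy--Schwarz inequality, \eqref{eq:rG} and \eqref{eq:e} now give
\[
\E\textstyle\sum^{(i)}|h-h'|\lesssim\|\sigma-\sigma'\|\lesssim d\sqrt{\Delta_i}.
\]

\emph{The acceptance decisions seldom differ.} If both trials end at the same node, the final announcements of party $i$ differ with conditional probability $|m_i-m_i'|/(1+a)\le|\bar e|$. By \eqref{eq:e}, $\E|\bar e|\lesssim d\sqrt{\Delta_i}$.

Summing over $i$ gives a bound $\lesssim d\sum_i\sqrt{\Delta_i}\le d^{3/2}\sqrt\Delta$.
\end{proof}

\subsection{Analysis of a Run}

\begin{Lemma}\label{lem:run}
The run on an input $u$ has the following properties.

\noindent{\bf (a)} It ends with probability $1$, and its output has distribution $P_u$.

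\noindent{\bf (b)} The expected number of trials that visit a node $w$ is at most $12P_u(w)$.

\noindent{\bf (c)} The number $N$ of trials satisfies $\E N\lesssim d^3k$.
\end{Lemma}

\begin{proof}
{\bf (a)} Consider a trial from $w_0$. It ends at a given node $w$ with probability $Q(w\mid w_0)\,\chi(w)$, where $\chi(w)$ is the product of the probabilities of the required halting decisions along the path. At that point $\prod_im_i=P_u(w\mid w_0)/Q(w\mid w_0)$. So the trial ends at $w$ and is accepted with probability
\[
(1+a)^{-d}\,P_u(w\mid w_0)\,\chi(w).
\]
The numbers $P_u(w\mid w_0)\chi(w)$ form the distribution of a trial in which each bit $b$ is drawn with mean $p_u$ in place of $q$. Hence a trial is accepted with probability $(1+a)^{-d}$, and an accepted trial has that modified distribution.

The accepted trials therefore trace a walk down the tree that makes every move according to $p_u$ and sometimes pauses. At the first node of a trial we have $G=1$ and $|\sigma|\le4\beta d\le1/100$, so $h\le1/4$. Each accepted trial thus moves with probability at least $3/4$. This proves (a).

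{\bf (b)} The walk reaches $w$ with probability $P_u(w)$. If it does, at most one accepted trial moves into $w$, and on average at most $4/3$ accepted trials start at $w$. So at most $3P_u(w)$ accepted trials visit $w$ on average. Whatever its path, a trial is accepted with conditional probability at least $((1-a)/(1+a))^d\ge1/4$. This proves (b).

{\bf (c)} By (b), at most $12$ trials reach a leaf on average. To count the other trials, consider one trial from any node, and let $S=\E\sum\sigma^2$, with the sum taken over its visited internal nodes.

At a node whose owner $i$ has $|y_i|\le1/2$, we have $h\lesssim\sigma^2$. The probability of halting at such a node is therefore $\lesssim S$. If the trial halts at any other node, then the final values satisfy $\sum_iy_i^2>1/4$. Each $y_i$ is a martingale with increments $\sigma\xi$, so $\E\sum_iy_i^2\le5S$, and this event has probability at most $20S$.

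So a trial halts with probability $\lesssim S$. We sum over all trials and use $\sigma^2\le9d^2s^2$, part (b) and \eqref{eq:info}:
\[
\E N\lesssim1+d^2\sum_wP_u(w)\big(p_u(w)-q(w)\big)^2\lesssim d^3k .\qedhere
\]
\end{proof}

Say that two runs with the same coins \emph{differ} if their announcements are not identical.

\begin{Lemma}\label{lem:pair}
Let $u,v$ be inputs, let $\tau=\TV(P_u,P_v)$, and let $0<\lambda\le1/2$. The runs on $u$ and $v$ differ with probability
\[
\lesssim K\min\Big\{\Hel(P_u,P_v),\sqrt{(\lambda+3\beta)\tau}\Big\}+\frac\tau\lambda .
\]
\end{Lemma}

\begin{proof}
We first compare $p_u$ with an arbitrary table $p'$. Let $\Delta^{(j)}$ be the quantity in Lemma~\ref{lem:stable} for the starting node of the $j$th trial of the run on $u$. Runs that have agreed so far begin their next trial at the same node. By Lemma~\ref{lem:stable}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:run}, the two runs differ with probability
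\begin{equation}\label{eq:tables}
\begin{split}
\lesssim d^{3/2}\,\E\sum_{j\le N}\sqrt{\Delta^{(j)}}
&\le d^{3/2}\Big(\E N\cdot\E\sum_{j\le N}\Delta^{(j)}\Big)^{1/2}\\
&\lesssim K\Big(\sum_wP_u(w)\big(p_u(w)-p'(w)\big)^2\Big)^{1/2}.
\end{split}
\end{equation}

For $p'=p_v$ the last sum can be large because of rare transcripts, so we truncate. Put
\[
\bar P=\frac{P_u+P_v}2,\qquad Z(w)=\frac{P_u(w)-P_v(w)}{P_u(w)+P_v(w)} .
\]
Let $W$ be the set of internal nodes $w$ such that $|Z|<\lambda$ at $w$ and at all its ancestors. Let $F$ be the set of nodes with $|Z|\ge\lambda$ whose parent is in $W$. Define $p'$ to equal $p_v$ on $W$ and $p_u$ elsewhere.

Along a path drawn from $\bar P$, the process $Z$ is a martingale starting at $0$. Its value $Z_\infty$ at the leaf satisfies $\E|Z_\infty|=\tau$ and $\E Z_\infty^2\le\Hel(P_u,P_v)^2$. If $\bar p$ is the probability under $\bar P$ of sending $1$ at $w$, then by Bayes' rule the bit $b$ changes $Z$ by
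\[
\frac{1-Z^2}{2}\,\big(p_u(w)-p_v(w)\big)\,\frac{b-\bar p}{\bar p(1-\bar p)} .
\]
This change is at most $3\beta$ in absolute value. For $w\in W$, its variance is at least $\frac12(p_u(w)-p_v(w))^2$.

Let $Z_*$ be the value of $Z$ when the path leaves $W$. Then $|Z_*|\le\lambda+3\beta$. By optional stopping and Jensen's inequality, $\E|Z_*|\le\tau$ and $\E Z_*^2\le\Hel(P_u,P_v)^2$. Since $P_u\le2\bar P$, we obtain
\begin{gather}
\sum_{w\in W}P_u(w)\big(p_u(w)-p_v(w)\big)^2\le4\,\E Z_*^2\le4\min\big\{\Hel(P_u,P_v)^2,\ (\lambda+3\beta)\tau\big\},\label{eq:W}\\
\sum_{w\in F}P_u(w)\le2\tau/\lambda.\label{eq:F}
\end{gather}

Suppose that the runs on $p_u$ and $p'$ agree and that the first never visits $F$. Then the second reads its table only on $W$, so it coincides with the run on $p_v$. The first supposition fails with probability bounded by \eqref{eq:tables} and \eqref{eq:W}. The second fails with probability at most $24\tau/\lambda$, by \eqref{eq:F} and Lemma~\ref{lem:run}(b).
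\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}\label{sec:limit}

Let $\Pi$ be arbitrary. For $0<\beta\le1/(400d)$ and an odd integer $J$, define a protocol $\Pi'$ as follows. At each node of $\Pi$, the owner draws its bit privately and broadcasts $J$ independent noisy copies of it, each correct with probability $\frac12+\beta$. Everyone then moves to the child given by the majority. The conditional probability of each broadcast bit depends only on the transcript and the speaker's input, and it lies in $[\frac12-\beta,\frac12+\beta]$. So $\Pi'$ is a $\beta$-slow protocol. Each of its leaves decodes, by majorities, to a leaf of $\Pi$.

Let $\gamma$ be the depth of $\Pi$ times the probability that one majority is wrong. Consider the randomized map that takes a leaf of $\Pi$ and replaces each bit on its path by $J$ noisy copies, conditioned on a correct majority. This map does not depend on the input. It sends $P_u$ to a distribution within total variation $\gamma$ of the leaf distribution $P'_u$ of $\Pi'$. Hence the decoded leaf is within $\gamma$ of $P_u$, and
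\[
\TV(P_u',P_v')\le\TV(P_u,P_v)+2\gamma,\qquad
\Hel(P_u',P_v')\le\Hel(P_u,P_v)+2\sqrt{2\gamma}.
\]

Apply the simulation to $\Pi'$ and decode its output. For almost every choice of the coins, the run ends on all of the finitely many inputs, and so it is a deterministic protocol. Only two things about this protocol matter: the partition of $U$ into leaves, and the output on each part. There are finitely many such labelled partitions, and we fix one deterministic protocol for each.

Let $\beta\to0$, with $J$ growing so fast that $\gamma\to0$. Along a subsequence, the distributions on labelled partitions converge. The limit satisfies (a) by Lemma~\ref{lem:run}(a). By Lemma~\ref{lem:pair}, for every $0<\lambda\le1/2$ it separates $u$ and $v$ with probability
\[
\lesssim K\min\big\{\Hel(P_u,P_v),\sqrt{\lambda\tau}\big\}+\tau/\lambda,\qquad\text{where }\tau=\TV(P_u,P_v).
\]
Taking $\lambda=1/2$ and using $\tau\le\Hel(P_u,P_v)$ gives the first bound in (b). For $\tau>0$, taking $\lambda=\frac12(\tau/K^2)^{1/3}$ gives the second. For $\tau=0$ the first bound is already zero.\qed

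\section{Characterization of Almost Private Functions}

\subsection{Small Leakage Implies Small Distance}

\begin{Theorem}\label{thm:char}
In the eavesdropper setting with any $d\ge2$, and in the mutual setting, every function $f$ satisfies
\[
\tfrac12\,\leak(f)\le\dist(f)\lesssim\big(K\,\leak(f)\big)^{2/3}.
\]
In particular, for fixed $d$, a family $(f^{(k)})_k$ is statistically private if and only if $\dist(f^{(k)})=k^{-\omega(1)}$.
\end{Theorem}

\begin{proof}
For the first inequality, party $1$ draws $g$ from an optimal distribution and broadcasts it. The parties then run the perfectly private protocol for $g$. The error is at most $\dist(f)$. Two inputs linked for $f$ produce the same transcript whenever $g$ agrees with $f$ on both, so the leakage is at most $2\dist(f)$.

For the second inequality, take an $\eps$-private protocol with $\eps\le1$. Theorem~\ref{thm:sim} gives a random deterministic protocol $D$ that errs on each input with probability at most $\eps$, and separates each linked pair with probability at most some $\delta\lesssim(K\eps)^{2/3}$. We turn $D$ into a perfectly private function $g$.

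\emph{Eavesdropper setting.} For each value $z$ of $f$, fix in advance an input $u_z$ with $f(u_z)=z$. If the leaf reached by $u_z$ has output $z$, let $g=z$ on that leaf. Give all other leaves distinct fresh values. Different leaves have different values, so $g$ is perfectly private. If $f(u)=z$, then $g(u)=z$ unless $D$ errs on $u$ or separates $u$ from $u_z$. Thus $\dist(f)\le\eps+\delta$.

\emph{Mutual setting.} For each row $x$ and each value $z$ occurring in it, fix in advance an input $u_{x,z}$ in that row with value $z$. Fix inputs $v_{y,z}$ in the columns $y$ in the same way. Extend $D$ by two bits. At a leaf with output $z$, Alice says whether $u_{x,z}$ exists and reaches this leaf, and Bob says the same about $v_{y,z}$. If both say yes, let $g=z$. Give all other leaves of the extended protocol distinct fresh values.

Suppose that two inputs in row $x$ have the same value under $g$. If the value is fresh, they reach the same leaf. If it is a value $z$ of $f$, they both reach the leaf of $D$ that contains $u_{x,z}$, and both then produce two answers of yes. The same reasoning applies to columns, so $g$ is perfectly private. If $f(x,y)=z$, then $g(x,y)=z$ unless $D$ errs on $(x,y)$ or separates it from $u_{x,z}$ or from $v_{y,z}$. Thus $\dist(f)\le\eps+2\delta$.

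In both settings $\eps\le(K\eps)^{2/3}$, and we let $\eps$ tend to $\leak(f)$.
\end{proof}

In the language of privacy ratios, small distance has the following meaning.

\begin{Corollary}\label{cor:ratio}
Suppose that $\delta=\dist(f)<1/3$ in the eavesdropper setting. Then $f$ is a tiling function. Moreover, for every input distribution, some error-free deterministic protocol for $f$ has privacy ratio at most $1/(1-\sqrt{2\delta})$ with probability at least $1-\sqrt{2\delta}$.
\end{Corollary}

\begin{proof}
Let $f(u)=f(v)$, and obtain $u'$ by replacing one coordinate of $u$ with that of $v$. Some perfectly private $g$ agrees with $f$ on $u$, $v$ and $u'$. The preimages of $g$ are product sets, so $f(u')=f(u)$. Hence the preimages of $f$ are product sets.

Draw $g$ from an optimal distribution and compute it privately. If the result $z$ is a value of $f$, each party says whether its input lies in its side of the tile $f^{-1}(z)$. If all say yes, output $z$. In every other case, all inputs are revealed. This protocol is always correct. It keeps two inputs of a tile together whenever $g$ agrees with $f$ on both. So $\E_g\,|R^P(u)|/|R^I(u)|\ge1-2\delta$ for every $u$. Average over $u$, fix the best $g$, and apply Markov's inequality to $1-|R^P(u)|/|R^I(u)|$.
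\end{proof}

\subsection{Large Distance Just Above the Threshold}

\begin{Theorem}\label{thm:lower}
For every sufficiently large $k$ there is a tiling function $f$ on $\{0,1\}^k\times\{0,1\}^k$ with the following properties.

\noindent{\bf (a)} An error-free protocol for $f$ has $\Hel(P_u,P_v)\lesssim\sqrt{\log k/k}$ whenever $f(u)=f(v)$.

\noindent{\bf (b)} Every function that is perfectly private, in either setting, differs from $f$ on more than a $1/2500$ fraction of the inputs.
\end{Theorem}

Thus $\leak(f)\lesssim\sqrt{\log k/k}$ and $\dist(f)>1/2500$ in both settings. By the proof of Theorem~\ref{thm:char}, the factor $\sqrt k$ cannot be replaced by $o(\sqrt{k/\log k})$ in that theorem or in either bound of Theorem~\ref{thm:sim}(b).

The function consists of $n$ stages, each of which costs about $1/n$. With noise these costs add in squares, and without noise they add linearly. To prevent one cut from serving many stages, we let the result of each stage scramble the remaining inputs. For this we use the following case of a theorem of Marcus, Spielman and Srivastava.

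\begin{fact}[\cite{MSS18}]\label{fact:exp}
Every nonempty finite set of even size has perfect matchings $M_0,\dots,M_7$ whose union is a multigraph with second largest eigenvalue at most $2\sqrt7$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=16b$ be a power of two, where $b\ge1$.

\medskip\noindent
{\bf One stage.}
For a cell $(i,j)\in\Z_n\times\Z_n$, let its \emph{offset} be $o=(j-i)\bmod n$ and its \emph{key} be $\kappa=\lfloor o/2b\rfloor\in\{0,\dots,7\}$. Partition the cells into the following tiles:
\begin{itemize}
\item a \emph{vertical domino} $\{i,i+1\}\times\{j\}$ for each cell $(i,j)$ with key $0$ and odd offset;
\item a \emph{horizontal domino} $\{i\}\times\{j,j+1\}$ for each cell $(i,j)$ with key $4$ and even offset;
\item a singleton for each remaining cell.
\end{itemize}
Let $\psi(i,j)$ be the tile containing $(i,j)$. The key is constant on each tile, and it is uniformly distributed along every row and every column. Any two consecutive rows are joined by a domino in $1/16$ of the columns, and the same holds with rows and columns exchanged.

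\medskip\noindent
{\bf The function.}
Let $V_0=\{0,1\}$ and $V_t=\{0,1\}\times\Z_n\times V_{t-1}$. Call the first bit of an element of $V_t$ its \emph{idle bit}. Let $f_0$ be constant on $V_0\times V_0$. For $t\ge1$, take matchings $M_0,\dots,M_7$ on $V_{t-1}$ from Fact~\ref{fact:exp}. Choose permutations $\varphi_0,\dots,\varphi_7$ of $V_{t-1}$ such that $\varphi_\kappa$ maps each pair of $M_\kappa$ to two elements that differ only in their idle bit. Define
\[
f_t\big((c,i,x_0),(c',j,y_0)\big)=\Big(\psi(i,j),\ f_{t-1}\big(\varphi_\kappa(x_0),\varphi_\kappa(y_0)\big)\Big),
\]
where $\kappa$ is the key of $(i,j)$. By induction, $f_t$ is a tiling function that ignores both idle bits.

The inputs of $f_n$ have $1+n\log_2(2n)$ bits. Take the largest $n$ for which this is at most $k$, so that $n=\Theta(k/\log k)$. Obtain $f$ from $f_n$ by adding input bits that are ignored.

\medskip\noindent
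{\bf Proof of (a).}
To compute $\psi(i,j)$, Alice announces $i+\nu$ and Bob announces $j+\nu'$, modulo $n$. Here $\nu$ and $\nu'$ are independent, and each takes the integer value $l$, for $|l|<b$, with probability proportional to $(b-|l|)^2$. If Bob's number minus Alice's lies in $(-2b,4b)$ modulo $n$, then Bob reveals $j$ and Alice names the tile. Otherwise Alice reveals $i$ and Bob names the tile.

On a vertical domino the first case always occurs, and on a horizontal domino the second always does. So the transcripts on the two cells of a domino differ only in that one noisy number is shifted by $1$. Their squared Hellinger distance is
\[
\frac{2b}{\sum_{|l|<b}(b-|l|)^2}=\frac{6}{2b^2+1}\le\frac{768}{n^2}.
\]
To compute $f$, run the $n$ stages in order. On a fixed input, the cell used at each stage is fixed and the transcripts of the stages are independent. Two inputs with the same value use the same tile of $\psi$ at every stage. By subadditivity, $\Hel(P_u,P_v)^2\le768/n$.

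\medskip\noindent
{\bf Proof of (b).}
Perfect privacy in the eavesdropper setting implies perfect privacy in the mutual setting, so we work in the latter. Let $t\ge1$, let $g$ be perfectly private on $V_t\times V_t$ with protocol $D$, and let $L=\{u:g(u)\ne f_t(u)\}$. Put $S_i=\{0,1\}\times\{i\}\times V_{t-1}$. Call the sets $S_i\times V_t$ and $V_t\times S_i$ \emph{strips}, and put $\eta=1/1536$.

\medskip\noindent
\emph{Claim: $L$ has density at least $\eta$ in some strip.}

\medskip
Suppose not. Call a subset of $V_t$ \emph{large} if it has density at least $31/32$ in every $S_i$. Call a node of $D$ large if both sides of its rectangle are large. The root is large. No leaf is large, because $g$ is constant on a leaf, so a leaf contains at most a fraction $2/n^2+\eta$ of all inputs. We reach a contradiction by showing that every large internal node has a large child.

Let the node have rectangle $A\times B$. By symmetry, assume that Alice owns it, and let $A'\subseteq A$ be her side in either child. We use the following observation twice.
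\begin{quote}
$(*)$ If $y\in B$, exactly one of $x,x'$ lies in $A'$, and $f_t(x,y)=f_t(x',y)$, then $(x,y)$ or $(x',y)$ lies in $L$.
\end{quote}
Indeed, $D$ separates these two inputs of one column, so $g$ takes different values on them.

First fix $i$. Draw $x=(c,i,x_0)\in S_i$ and $y=(c',j,y_0)\in V_t$ independently and uniformly, and let $\kappa$ be the key of $(i,j)$. Obtain $x'$ from $x$ by flipping $c$ with probability $1/2$, and otherwise replacing $x_0$ by its partner in $M_\kappa$. Then $f_t(x,y)=f_t(x',y)$, and each of these two inputs is uniform on the strip $S_i\times V_t$.

Since $\kappa$ is uniform and $2\sqrt7/8<2/3$, the move from $x$ to $x'$ is a symmetric Markov chain on $S_i$ with spectral gap at least $1/6$. Let $S$ be the smaller of $S_i\cap A'$ and $S_i\setminus A'$, and let $\rho\le1/2$ be its density in $S_i$. The spectral gap gives $\Pr[x\in S,\,x'\notin S]\ge\rho(1-\rho)/6\ge\rho/12$. Independence gives $\Pr[x\in S,\,y\notin B]\le\rho/32$. By $(*)$,
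\[
\rho/24\le\Pr[x\in S,\ x'\notin S,\ y\in B]\le2\eta,
\]
so $\rho\le1/32$. Thus the density of $A'$ in each $S_i$ is at most $1/32$ or at least $31/32$.

Next suppose that these two alternatives occur, in some order, for $S_i$ and $S_{i+1}$. Draw $c$, $x_0$ and $y$ independently and uniformly, and put $x=(c,i,x_0)$ and $x'=(c,i+1,x_0)$. Exactly one of $x,x'$ lies in $A'$ with probability at least $15/16$. Independently, with probability at least $1/16-1/32$, we have $y\in B$ and $\{i,i+1\}\times\{j\}$ is a domino. In that case $f_t(x,y)=f_t(x',y)$. Now $(*)$ gives $\frac{15}{16}\cdot\frac1{32}\le2\eta$, which is false.

So $A'$ is either large or has density at most $1/32$ in every $S_i$. The second alternative cannot hold for both children, since $A$ is large. This proves the claim.

\medskip
Let $e_t$ be the least density of $L$ over all perfectly private $g$, so that $e_0=0$. Fixing $(c,i,c',j)$ defines a \emph{block} of inputs. On a block, $f_t$ is a copy of $f_{t-1}$ with rows and columns permuted and values renamed, and the restriction of $g$ is perfectly private. So $L$ has density at least $e_{t-1}$ in every block. A strip is a union of blocks and contains $1/n$ of all inputs. The claim therefore yields
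\[
e_t\ge\frac\eta n+\Big(1-\frac1n\Big)e_{t-1},
\qquad\text{and so}\qquad
e_n\ge\eta\Big(1-\big(1-\tfrac1n\big)^n\Big)>\frac1{2500}.
\]
The same bound holds for $f$, since each setting of the ignored bits gives a copy of $f_n$.
\end{proof}

\section{Dissection Protocols for Box Tilings}

For box tilings we can estimate $\dist(f)$ by a single combinatorial parameter. We can also strengthen the bound on the typical privacy ratio in Corollary~\ref{cor:ratio} to a bound on its mean over uniform inputs. This section uses the eavesdropper setting. For two-party tiling functions, the values of $\leak(f)$ in the two settings are within a factor $2$ of each other, because any two cells of a tile are joined by one move along a row and one along a column.

\begin{Definition}[forbidden subarray]
Let $Y=Y_1\times\dots\times Y_d\subseteq U$. Join two elements of $Y_i$ by an edge if they are the $i$th coordinates of two inputs in $Y$ with the same value of $f$. Call $Y$ \emph{forbidden} if $f$ is not constant on $Y$ and all $d$ of these graphs are connected. The \emph{side} of $Y$ is $\max_i|Y_i|$. Let $\side_f$ be the least side of a forbidden subarray, or $\infty$ if there is none.
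\end{Definition}

For two-party tiling functions these are the forbidden submatrices of~\cite{K92}.

\begin{Theorem}\label{thm:box}
Let $f$ be a box tiling.

\noindent{\bf (a)} $\displaystyle\frac1{2d\,\side_f}\le\dist(f)\le\frac{336\,d^3k^2}{\side_f}$.

\noindent{\bf (b)} If $\side_f\ge84\,d^3k^2$, then some dissection protocol for $f$ has average-case \PAR\ at most $1+168\,d^3k^2/\side_f$ on uniform inputs.
\end{Theorem}

\begin{proof}
Write $s=\side_f$. If $\side_f=\infty$, the lower bound is trivial, and the upper bounds follow by running the argument below with arbitrarily large finite $s$.

\medskip\noindent
{\bf The lower bound.}
Take a forbidden subarray $Y$ of side $s$. Choose a spanning tree in each of its $d$ graphs, and mark a witnessing pair of inputs for each tree edge. Also mark two inputs of $Y$ with different values. At most $2ds$ inputs are marked.

Suppose that a perfectly private $g$ agrees with $f$ on all marked inputs. Its protocol must split $Y$. The first node that does so splits some $Y_i$, so it cuts a tree edge and separates the witnessing pair. This contradicts perfect privacy. Every perfectly private $g$ therefore differs from $f$ on a marked input, and $\dist(f)\ge1/(2ds)$.

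\medskip\noindent
{\bf Finding a good cut.}
For the upper bounds we may assume $s\ge84d^3k^2$. Put $\ell=2dk$ and $\theta=21d\ell/s$. Then $\theta\le\theta\ell=84d^3k^2/s\le1$. Give the tiles any weights $\omega_T\ge e^{-\ell}$ that sum to $1$. For a box $R$, let $\omega(R)$ be the total weight of the tiles that meet $R$.

A \emph{cut} of $R$ splits one of its intervals into two nonempty intervals, and so splits $R$ into a lower box $R^-$ and an upper box $R^+$. A tile \emph{crosses} the cut if it meets both. Call the cut \emph{good} if
\[
\omega(R^-)^{1+\theta}+\omega(R^+)^{1+\theta}\le\omega(R)^{1+\theta}.
\]
We claim that every box $R$ that meets at least two tiles has a good cut.

First, a cut is good if the weight $c$ of the crossing tiles is at most $\frac\theta3\min\{\omega(R^-),\omega(R^+)\}$. To see this, scale so that $\omega(R)=1$, and let $x$ be the minimum. The other box has weight $1-x+c\le1$. From $x\le1-x+c$ and $c\le x/3$ we get $x\le3/5$, so $x^\theta\le1-2\theta/5$. Therefore
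\[
x^{1+\theta}+(1-x+c)^{1+\theta}\le x-\tfrac25\theta x+1-x+c\le1 .
\]

Suppose now that $R$ has no good cut. Then every cut has crossing weight greater than $\frac\theta3\min\{\omega(R^-),\omega(R^+)\}$, and in particular is crossed by some tile. Fix a direction $i$ and order the cuts in that direction. Each tile crosses a consecutive set of them. Select cuts and tiles greedily: take the first cut not crossed by a selected tile, and select a tile that crosses it and extends farthest. At the end, the selected tiles cross all cuts in direction $i$, and no tile crosses two selected cuts.

Let $\omega_j^-$, $\omega_j^+$ and $c_j$ be the lower, upper and crossing weights of the $j$th selected cut. Since no tile crosses two selected cuts,
\[
\omega_{j+1}^-\ge\omega_j^-+c_{j+1},\qquad\omega_j^+\ge\omega_{j+1}^++c_j .
\]
The indices with $\omega_j^-\le\omega_j^+$ form an initial segment. Along it, $\omega_j^-$ grows by a factor of at least $1+\theta/3\ge e^{\theta/4}$ at each step. Along the remaining indices, $\omega_j^+$ shrinks by at least that factor at each step. All these weights lie in $[e^{-\ell},1]$. So at most $2+8\ell/\theta\le10\ell/\theta$ tiles are selected in direction $i$.

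Do this in all $d$ directions, and intersect each selected tile with $R$. Let $Y_i$ be the set of endpoints of the $i$th intervals of all the resulting boxes. Then $|Y_i|\le20d\ell/\theta<s$. We show that $Y=\prod_iY_i$ is forbidden, which contradicts the definition of $s$.

The set $Y_i$ contains both ends of the $i$th interval of $R$. Indeed, the first and last cuts in direction $i$ are crossed by selected tiles; and if that interval is a single point, any selected tile supplies it. So $Y$ contains all corners of $R$. No tile contains all of these corners, so $f$ is not constant on $Y$.

Now let $y<y'$ be consecutive elements of $Y_i$. Some selected box crosses the cut immediately after $y$. Its upper endpoint in direction $i$ lies in $Y_i$, so its $i$th interval contains both $y$ and $y'$. Its other intervals have their endpoints in the corresponding sets $Y_j$. Hence $y$ and $y'$ are joined by an edge, and the graph on $Y_i$ is connected. This proves the claim.

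\medskip\noindent
{\bf The upper bounds.}
Apply good cuts recursively until each box lies in one tile. This is a dissection protocol for $f$. If it splits each tile $T$ into $t_T$ pieces, then $\sum_Tt_T\,\omega_T^{1+\theta}\le1$. Since $\omega_T\ge e^{-\ell}$, it follows that
\begin{equation}\label{eq:frag}
\sum_T(t_T-1)\,\omega_T\le e^{\theta\ell}-1\le2\theta\ell=168\,d^3k^2/s .
\end{equation}
The weights $\omega_T=|T|/|U|$ give (b), by \eqref{eq:par}.

For (a), let $\mu$ be any distribution on $U$, and use the weights $\omega_T=\frac12(\mu(T)+|T|/|U|)$. These are at least $2^{-dk-1}\ge e^{-\ell}$. Let $g$ agree with $f$ on the tiles that are not split, and give every other leaf its own fresh value. Then $g$ is perfectly private, and \eqref{eq:frag} gives $\mu(g\ne f)\le336\,d^3k^2/s$. Since $\mu$ is arbitrary, the minimax theorem gives the same bound on $\dist(f)$.
\end{proof}

Theorems~\ref{thm:char} and~\ref{thm:box} together give the following.

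\begin{Corollary}
For fixed $d$, a family $(f^{(k)})_k$ of box tilings is statistically private if and only if $\side_{f^{(k)}}\ge k^{\omega(1)}$. In that case it has deterministic dissection protocols with average-case \PAR\ $1+k^{-\omega(1)}$ on uniform inputs.
\end{Corollary}

\begin{remark}\label{rem:example}
This class is strictly larger than the class of perfectly private box tilings. Take the function $\psi$ from the proof of Theorem~\ref{thm:lower} with $n=2^k$, and split the dominoes that wrap around $\Z_n$ into singletons. The result is a box tiling, and the same noisy protocol computes it with leakage $O(2^{-k})$. Yet its whole matrix is forbidden, so it is not perfectly private.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACC14}
A. Ada, A. Chattopadhyay, S. A. Cook, L. Fontes, M. Kouck\'y and T. Pitassi.
\emph{The hardness of being private},
ACM Transactions on Computation Theory, 6(1), 2014.

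\bibitem{BBCR13}
B. Barak, M. Braverman, X. Chen and A. Rao.
\emph{How to compress interactive communication},
SIAM Journal on Computing, 42(3), 2013.

\bibitem{BCKO93}
R. Bar-Yehuda, B. Chor, E. Kushilevitz and A. Orlitsky.
\emph{Privacy, additional information, and communication},
IEEE Transactions on Information Theory, 39, 1993.

\bibitem{B89}
D. Beaver.
\emph{Perfect privacy for two-party protocols},
DIMACS Workshop on Distributed Computing and Cryptography, 1989.

\bibitem{BG14}
M. Braverman and A. Garg.
\emph{Public vs private coin in bounded-round information},
International Colloquium on Automata, Languages and Programming, 2014.

\bibitem{Br97}
A. Z. Broder.
\emph{On the resemblance and containment of documents},
Compression and Complexity of Sequences, 1997.

\bibitem{BBK16}
J. Brody, H. Buhrman, M. Kouck\'y, B. Loff, F. Speelman and N. Vereshchagin.
\emph{Towards a reverse Newman's theorem in interactive information complexity},
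Algorithmica, 76, 2016.

\bibitem{CK91}
B. Chor and E. Kushilevitz.
\emph{A zero-one law for Boolean privacy},
SIAM Journal on Discrete Mathematics, 4, 36--47, 1991.

\bibitem{CDSS}
M. Comi, B. DasGupta, M. Schapira and V. Srinivasan.
\emph{On communication protocols that compute almost privately},
arXiv:1102.1443, 2011.

\bibitem{FJS10}
J. Feigenbaum, A. D. Jaggard and M. Schapira.
\emph{Approximate privacy: foundations and quantification},
ACM Conference on Electronic Commerce, 167--178, 2010.

\bibitem{Ho09}
T. Holenstein.
\emph{Parallel repetition: simplification and the no-signaling case},
Theory of Computing, 5, 2009.

\bibitem{Kl01}
H. Klauck.
\emph{On quantum and approximate privacy},
arXiv:quant-ph/0110038, 2001.

\bibitem{KT02}
J. Kleinberg and \'E. Tardos.
\emph{Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields},
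Journal of the ACM, 49(5), 2002.

\bibitem{KMR09}
R. K\"unzler, J. M\"uller-Quade and D. Raub.
\emph{Secure computability of functions in the IT setting with dishonest majority and applications to long-term security},
Theory of Cryptography Conference, 2009.

\bibitem{K92}
E. Kushilevitz.
\emph{Privacy and communication complexity},
SIAM Journal on Discrete Mathematics, 5(2), 273--284, 1992.

\bibitem{LR99}
T. Leighton and S. Rao.
\emph{Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms},
Journal of the ACM, 46(6), 1999.

\bibitem{MPR09}
H. K. Maji, M. Prabhakaran and M. Rosulek.
\emph{Complexity of multi-party computation problems: the case of 2-party symmetric secure function evaluation},
Theory of Cryptography Conference, 2009; Cryptology ePrint Archive, 2008/454.

\bibitem{MSS18}
A. W. Marcus, D. A. Spielman and N. Srivastava.
\emph{Interlacing families IV: bipartite Ramanujan graphs of all sizes},
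SIAM Journal on Computing, 47(6), 2018.

\bibitem{Raz11}
R. Raz.
\emph{A counterexample to strong parallel repetition},
SIAM Journal on Computing, 40(3), 2011.

\end{thebibliography}
\end{document}
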